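# A short convergence proof for the sparse neural ordinary differential equation algorithm

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Gradient support pursuit; hard thresholding; nonconvex optimization; restricted Hessian; support recovery.

*MSC 2020:* Primary 90C26; secondary 62R10.

*Abstract:* In this article, we give a short, self-contained proof of the convergence theorem of Liu, Li & Wang (2022) for fitting sparse neural ordinary differential equations. Each iteration of their algorithm takes place in a single coordinate subspace, on which the objective is well conditioned. In that subspace, three elementary inequalities control the new error through the errors of two ordinary gradient steps. The Hessian is never split into blocks or inverted. The proof yields slightly better constants under a slightly weaker hypothesis. We also deduce a corrected form of their support recovery result.

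## 1. INTRODUCTION

Greedy algorithms are a standard tool for fitting sparse models in statistics and signal processing. A typical iteration selects coordinates with a large gradient, refits the model on the enlarged support, and prunes the result. Liu, Li & Wang (2022) used such an algorithm to estimate a sparse neural ordinary differential equation (SNODE) model. Their main theorem assumes a restricted condition number of at most $(1+\sqrt3)/2$. It states that the error after $r$ iterations is at most $2^{-r}$ times the initial error, plus an explicit multiple of the restricted gradient norm at the target.

Algorithms of this type have been analysed many times. For least squares, Needell & Tropp (2009) introduced compressive sampling matching pursuit, Foucart (2012) gave a short analysis of it, Davenport, Needell & Wakin (2013) extended it to dictionaries, and Shen & Li (2018) sharpened its constants. For general losses, Nguyen, Needell & Woolf (2014) assumed uniform upper and lower curvature bounds. Bahmani, Raj & Boufounos (2013) needed only a lower bound and a pointwise condition number, and Chen et al. (2020) adapted their condition to neural networks. Liu, Li & Wang (2022) followed the argument of Bahmani, Raj & Boufounos (2013), which is the only earlier proof we know under these hypotheses. It consists of two matrix propositions and three lemmas. It tracks curvature at two sparsity levels, bounds several off-diagonal blocks of averaged Hessians, and inverts a diagonal block.

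In this article, we replace that argument with one classical lemma on gradient descent and one elementary inequality for each operation of the algorithm. Specifically, we restrict the objective once, to the working set together with the support of the target. We then express the error through two auxiliary gradient steps, taken from the current iterate and from the refitted vector. The part discarded by selection is no larger than the error of the first step, and the part discarded by pruning is no larger than the error of the second. The triangle inequality completes the proof. This also avoids the two-sided exchange of indices and the quadratic inequality in the textbook proof for least squares (Foucart & Rauhut, 2013, Theorem 6.27).

The individual ingredients have precedents. The gradient lemma is the usual averaged Hessian argument (Polyak, 1987). The division into selection, refitting and pruning goes back to Needell & Tropp (2009). Davenport, Needell & Wakin (2013) treated selection by best approximation. Foucart (2011) and Yuan, Li & Zhang (2013) used the fact that a gradient step leaves a refitted vector unchanged on its working set. Our comparison vector for pruning is that of Bahmani, Raj & Boufounos (2013). Gradient step inequalities also underlie analyses of iterative hard thresholding, such as that of Chen & Maleki (2026). Our contribution is to combine these ideas in one subspace, where the block estimates become unnecessary and nothing is lost in the constants.

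Section 2 sets up the problem, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. MODEL

### 2.1. The Estimation Problem

The SNODE model describes $p$ processes by a differential equation whose right-hand side is a neural network. The weights $\boldsymbol w_i\in\mathbb R^p$ determine which processes influence the $i$th one, and $\boldsymbol\Theta\in\mathbb R^d$ holds the remaining parameters. Write $\boldsymbol W=(\boldsymbol w_1,\ldots,\boldsymbol w_p)$, and stack all parameters in a vector $\boldsymbol\Delta\in\mathbb R^{p^2+d}$. Given a loss $\ell$ and sparsity levels $\boldsymbol s=(s_1,\ldots,s_p)$, the problem is

$$
\text{minimize }\ \mathcal L(\boldsymbol\Delta)=\ell(\boldsymbol\Delta)+\lambda_1\|\boldsymbol W\|^2+\lambda_2\|\boldsymbol\Theta\|^2
\quad\text{subject to }\ \|\boldsymbol w_i\|_0\le s_i,\ \ i=1,\ldots,p. \tag{1}
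$$

Here $\|\cdot\|$ is the Euclidean norm of the entries. The form of $\ell$ plays no role in the analysis.

### 2.2. Block Sparsity

For an integer $k\ge1$, a *$k\boldsymbol s$-set* is a set of coordinates with at most $ks_i$ members in the block $\boldsymbol w_i$, for each $i$. It may contain any coordinates of $\boldsymbol\Theta$. A vector is *$k\boldsymbol s$-sparse* if its support is a $k\boldsymbol s$-set. We write $\boldsymbol v_{[\mathcal J]}$ for the vector that agrees with $\boldsymbol v$ on $\mathcal J$ and is zero elsewhere.

A *top $k\boldsymbol s$-set* of $\boldsymbol v$ consists of all coordinates of $\boldsymbol\Theta$ and, in each block $i$, the positions of the $\min(ks_i,p)$ entries of largest absolute value. Ties may be broken arbitrarily. Such a set maximizes $\|\boldsymbol v_{[\mathcal J]}\|$ over all $k\boldsymbol s$-sets $\mathcal J$. Consequently, restricting $\boldsymbol v$ to it gives a nearest $k\boldsymbol s$-sparse vector to $\boldsymbol v$.

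## 3. ALGORITHM

In this notation, the procedure of Liu, Li & Wang (2022) takes the following form.

---

**Algorithm 1.** The SNODE iteration.

Start from an $\boldsymbol s$-sparse $\boldsymbol\Delta^{(0)}$. For $r=0,1,\ldots$, until stopping:

1. *Selection.* Compute $\boldsymbol v^{(r)}=\nabla\ell(\boldsymbol\Delta^{(r)})$. Let $\mathcal T^{(r)}$ be the union of $\operatorname{supp}(\boldsymbol\Delta^{(r)})$ and a top $2\boldsymbol s$-set of $\boldsymbol v^{(r)}$.
2. *Refitting.* Let $\boldsymbol\Upsilon^{(r)}$ minimize $\mathcal L$ over the vectors supported in $\mathcal T^{(r)}$.
3. *Pruning.* Let $\boldsymbol\Delta^{(r+1)}$ be the restriction of $\boldsymbol\Upsilon^{(r)}$ to one of its top $\boldsymbol s$-sets.

---

Two details deserve comment. First, Liu, Li & Wang (2022) use $\nabla\ell$ in the algorithm and $\nabla\mathcal L$ in its analysis. These gradients agree outside the support of the current iterate, and our proof covers both choices.

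Second, they describe a dense random initialization, whereas their analysis takes every iterate to be $\boldsymbol s$-sparse, so that $\mathcal T^{(r)}$ is a $3\boldsymbol s$-set. We have made the sparse start explicit, and Example 1 shows that it cannot be dropped. After a dense start, the results apply from $\boldsymbol\Delta^{(1)}$ onward.

## 4. CONVERGENCE ANALYSIS

We begin with the curvature condition of Liu, Li & Wang (2022).

**Definition 1 (Group generalized stable restricted Hessian condition, G2SRH).** Let $\mathcal L$ be twice continuously differentiable. For a $k\boldsymbol s$-sparse $\boldsymbol\Delta$, let $A_{k\boldsymbol s}(\boldsymbol\Delta)$ and $B_{k\boldsymbol s}(\boldsymbol\Delta)$ be the supremum and the infimum of $\boldsymbol u^T\nabla^2\mathcal L(\boldsymbol\Delta)\boldsymbol u$ over the unit vectors $\boldsymbol u$ for which $\operatorname{supp}(\boldsymbol\Delta)\cup\operatorname{supp}(\boldsymbol u)$ is a $k\boldsymbol s$-set. The G2SRH condition holds with constant $\mu_{k\boldsymbol s}$ if, at every such $\boldsymbol\Delta$,

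$$
1\le A_{k\boldsymbol s}(\boldsymbol\Delta)/B_{k\boldsymbol s}(\boldsymbol\Delta)\le\mu_{k\boldsymbol s}.
$$

Only the ratio is bounded. For instance, the Hessian of $(1+\|\boldsymbol\Delta\|^2)^{1.1}$ has condition number at most $1.2$ but unbounded eigenvalues. The step sizes in our proof therefore depend on the point.

Let $\boldsymbol\Delta^*$ be any $\boldsymbol s$-sparse vector, such as the population minimizer of (1). Let $\mathcal S_{\boldsymbol\Delta^*}$ be a top $3\boldsymbol s$-set of $\nabla\mathcal L(\boldsymbol\Delta^*)$, and put

$$
G=\big\|\nabla\mathcal L(\boldsymbol\Delta^*)_{[\mathcal S_{\boldsymbol\Delta^*}]}\big\|.
$$

**Theorem 1.** *Assume the G2SRH condition with $\mu_{4\boldsymbol s}\le7/5$, and assume $B_{4\boldsymbol s}(\boldsymbol\Delta)\ge\epsilon>0$ at every $4\boldsymbol s$-sparse $\boldsymbol\Delta$. Then, for all $r\ge0$,*

$$
\begin{aligned}
\|\boldsymbol\Delta^{(r)}-\boldsymbol\Delta^*\|
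&\le\Big(\frac7{15}\Big)^r\|\boldsymbol\Delta^{(0)}-\boldsymbol\Delta^*\|+\frac{65}{4\sqrt3}\,\frac G\epsilon\\
&\le\frac1{2^r}\|\boldsymbol\Delta^{(0)}-\boldsymbol\Delta^*\|+(6+2\sqrt3)\,\frac G\epsilon .
\end{aligned}\tag{2}
$$

Since $(1+\sqrt3)/2<7/5$, the second line contains Theorem 1 of Liu, Li & Wang (2022), with the same set $\mathcal S_{\boldsymbol\Delta^*}$. The hypotheses make each refitting problem strongly convex, so the iterates are well defined.

**Example 1.** The sparse start is needed. Take $p\ge5$, all $s_i=1$, and

$$
\mathcal L(\boldsymbol\Delta)=\tfrac12\|\boldsymbol\Delta\|^2-(p^2+d)\,\phi(\boldsymbol\Delta),
$$

where $\phi$ is smooth, equals $1$ at the all-ones vector $\boldsymbol 1$, and vanishes outside the ball of radius $1/2$ about $\boldsymbol 1$. Every $4\boldsymbol s$-sparse vector has a zero entry, and so lies at distance at least $1$ from $\boldsymbol 1$. Thus $\mu_{4\boldsymbol s}=\epsilon=1$, the minimizer of (1) is $\boldsymbol\Delta^*=\boldsymbol 0$, and $G=0$. If $\boldsymbol W^{(0)}$ has no zero entry, the first refit is unconstrained. It lands in the ball, because $\mathcal L(\boldsymbol 1)<0$. Hence $\|\boldsymbol\Delta^{(1)}\|\ge1/2$, and both bounds in (2) fail at $r=1$ whenever $\|\boldsymbol\Delta^{(0)}\|<1$.

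We turn to support recovery. Let $\mathcal S$ and $\hat{\mathcal S}^{(r)}$ be the supports of $\boldsymbol W^*$ and $\boldsymbol W^{(r)}$. For $\boldsymbol W^*\ne\boldsymbol 0$, let $m$ be the smallest absolute value of its nonzero entries.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

*(a) Both bounds in (2) apply to $\|\boldsymbol\Delta^*_{[\mathcal S\setminus\hat{\mathcal S}^{(r)}]}\|$.*

*(b) If $(6+2\sqrt3)G/\epsilon\le\xi m$ for some $0<\xi<1$, then $\mathcal S\subseteq\hat{\mathcal S}^{(r)}$ for every $r\ge1$ with*

$$
2^r\ge\frac{\|\boldsymbol\Delta^{(0)}-\boldsymbol\Delta^*\|}{(1-\xi)m}.
$$

*If in addition $\|\boldsymbol w_i^*\|_0=s_i$ for all $i$, then $\mathcal S=\hat{\mathcal S}^{(r)}$ for these $r$.*

Part (a) gives Theorem 2(a) of Liu, Li & Wang (2022). Their Theorem 2(b) has $\sum_i m_i$ in place of $m$, where $m_i$ is the smallest nonzero magnitude in $\boldsymbol w_i^*$. The next example shows that this version does not follow from the stated hypotheses on $\mathcal L$.

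**Example 2.** Take $p\ge2$, all $s_i=1$, and $\boldsymbol\Delta^{(0)}=\boldsymbol 0$. Let $\boldsymbol a$ have first block $(1,1.1,0,\ldots,0)$, remaining $p-1$ blocks $(100,0,\ldots,0)$, and zero $\boldsymbol\Theta$ part. Put

$$
\mathcal L(\boldsymbol\Delta)=\tfrac12\|\boldsymbol\Delta-\boldsymbol a\|^2+\tfrac16(w_{11}-1)^2 .
$$

Then $\mu_{4\boldsymbol s}=4/3<(1+\sqrt3)/2$ and $\epsilon=1$. Since $1.1^2<4/3$, the unique minimizer of (1) has $\boldsymbol w_1^*=(1,0,\ldots,0)$ and agrees with $\boldsymbol a$ in the other blocks. Thus $G=1.1$, and $(6+2\sqrt3)G/\epsilon<\frac12\sum_i m_i$. However, every working set contains $\operatorname{supp}(\boldsymbol a)$, so every refit returns $\boldsymbol a$. Pruning gives $\boldsymbol w_1^{(r)}=(0,1.1,0,\ldots,0)$ for all $r\ge1$, and the support is never recovered.

## 5. DISCUSSION

We have derived the convergence of the SNODE algorithm from the contraction of an ordinary gradient step. Curvature enters the error bound only through Lemma A1. The remaining estimates use only best approximation, stationarity and the triangle inequality.

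We chose the constants for ease of checking. For least squares, the longer arguments of Foucart (2012) and Shen & Li (2018) allow larger condition numbers. The G2SRH condition also remains a strong assumption for a neural network, and we have not tried to verify it for any architecture.

## REFERENCES

Bahmani, S., Raj, B., & Boufounos, P. T. (2013). Greedy sparsity-constrained optimization. *Journal of Machine Learning Research*, 14, 807–841.

Chen, J. & Maleki, A. (2026). *Instance optimal sparse recovery from nonlinear observations: A unified framework*. arXiv:2609.02120.

Chen, Y., Gao, Q., Liang, F., & Wang, X. (2020). Nonlinear variable selection via deep neural networks. *Journal of Computational and Graphical Statistics*. doi:10.1080/10618600.2020.1814305.

Davenport, M. A., Needell, D., & Wakin, M. B. (2013). Signal space CoSaMP for sparse recovery with redundant dictionaries. *IEEE Transactions on Information Theory*, 59, 6820–6829.

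Foucart, S. (2011). Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49, 2543–2563.

Foucart, S. (2012). Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants. In *Approximation Theory XIII: San Antonio 2010*, Springer, New York, 65–77.

Foucart, S. & Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, New York.

Liu, Y., Li, L., & Wang, X. (2022). A nonlinear sparse neural ordinary differential equation model for multiple functional processes. *The Canadian Journal of Statistics*, 50, 59–85.

Needell, D. & Tropp, J. A. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26, 301–321.

Nguyen, N., Needell, D., & Woolf, T. (2014). *Linear convergence of stochastic iterative greedy algorithms with sparse constraints*. arXiv:1407.0088.

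Polyak, B. T. (1987). *Introduction to Optimization*. Optimization Software, New York.

Shen, J. & Li, P. (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18(208), 1–42.

Yuan, X.-T., Li, P., & Zhang, T. (2013). *Gradient hard thresholding pursuit for sparsity-constrained optimization*. arXiv:1311.5750.

## APPENDIX A

The proof of Theorem 1 has three stages.

1. We restrict $\mathcal L$ to one subspace and take two gradient steps there, using Lemma A1 below.
2. We write one inequality for each of selection, refitting and pruning.
3. We combine these inequalities and sum a geometric series.

*Proof of Theorem 1.* Fix $r$, drop the superscript $(r)$, and write $\boldsymbol\Delta^+=\boldsymbol\Delta^{(r+1)}$. Since $\boldsymbol\Delta$ is $\boldsymbol s$-sparse,

$$
\mathcal U=\mathcal T\cup\operatorname{supp}(\boldsymbol\Delta^*)
$$

is a $4\boldsymbol s$-set. It contains the supports of $\boldsymbol\Delta$, $\boldsymbol\Upsilon$, $\boldsymbol\Delta^+$ and $\boldsymbol\Delta^*$. We work in $\mathbb R^{\mathcal U}$ and take all complements within $\mathcal U$.

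Let $F$ be the restriction of $\mathcal L$ to $\mathbb R^{\mathcal U}$. At each point $\boldsymbol z$, the eigenvalues of $\nabla^2F(\boldsymbol z)$ lie in $[B_{4\boldsymbol s}(\boldsymbol z),A_{4\boldsymbol s}(\boldsymbol z)]$, so Lemma A1 applies. It provides gradient steps $\bar{\boldsymbol\Delta}=\boldsymbol\Delta-\eta\nabla F(\boldsymbol\Delta)$ and $\bar{\boldsymbol\Upsilon}=\boldsymbol\Upsilon-\eta'\nabla F(\boldsymbol\Upsilon)$ such that, with $\nu=\|\nabla F(\boldsymbol\Delta^*)\|/\epsilon$,

$$
\|\bar{\boldsymbol\Delta}-\boldsymbol\Delta^*\|\le\tfrac16\|\boldsymbol\Delta-\boldsymbol\Delta^*\|+\tfrac56\nu,
\qquad
\|\bar{\boldsymbol\Upsilon}-\boldsymbol\Delta^*\|\le\tfrac16\|\boldsymbol\Upsilon-\boldsymbol\Delta^*\|+\tfrac56\nu. \tag{A1}
$$

*Selection.* The set $\mathcal R=\operatorname{supp}(\boldsymbol\Delta)\cup\operatorname{supp}(\boldsymbol\Delta^*)$ is a $2\boldsymbol s$-set, and $\mathcal T$ contains a top $2\boldsymbol s$-set of $\boldsymbol v$. Hence $\|\boldsymbol v_{[\mathcal T]}\|\ge\|\boldsymbol v_{[\mathcal R]}\|$, or equivalently $\|\boldsymbol v_{[\mathcal T^c]}\|\le\|\boldsymbol v_{[\mathcal R^c]}\|$. On both complements $\boldsymbol\Delta$ vanishes, and so does the gradient of the ridge penalty. Thus $\bar{\boldsymbol\Delta}=-\eta\boldsymbol v$ there, whether $\boldsymbol v$ is $\nabla\ell(\boldsymbol\Delta)$ or $\nabla\mathcal L(\boldsymbol\Delta)$. Since $\boldsymbol\Delta^*$ vanishes on $\mathcal R^c$,

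$$
\|\bar{\boldsymbol\Delta}_{[\mathcal T^c]}\|\le\|\bar{\boldsymbol\Delta}_{[\mathcal R^c]}\|\le\|\bar{\boldsymbol\Delta}-\boldsymbol\Delta^*\|. \tag{A2}
$$

*Refitting.* The gradient $\nabla F(\boldsymbol\Upsilon)$ vanishes on $\mathcal T$, so $\boldsymbol\Upsilon=\bar{\boldsymbol\Upsilon}_{[\mathcal T]}$. Therefore

$$
\boldsymbol\Upsilon-\boldsymbol\Delta^*
=(\bar{\boldsymbol\Upsilon}-\boldsymbol\Delta^*)_{[\mathcal T]}
+(\bar{\boldsymbol\Delta}-\boldsymbol\Delta^*)_{[\mathcal T^c]}
-\bar{\boldsymbol\Delta}_{[\mathcal T^c]},
$$

and (A2) gives

$$
\|\boldsymbol\Upsilon-\boldsymbol\Delta^*\|\le\|\bar{\boldsymbol\Upsilon}-\boldsymbol\Delta^*\|+2\|\bar{\boldsymbol\Delta}-\boldsymbol\Delta^*\|. \tag{A3}
$$

*Pruning.* The vector $\boldsymbol\Delta^+$ is a nearest $\boldsymbol s$-sparse vector to $\boldsymbol\Upsilon=\bar{\boldsymbol\Upsilon}_{[\mathcal T]}$, and $\boldsymbol\Delta^*_{[\mathcal T]}$ is $\boldsymbol s$-sparse. Hence

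$$
\|\boldsymbol\Upsilon-\boldsymbol\Delta^+\|\le\|\boldsymbol\Upsilon-\boldsymbol\Delta^*_{[\mathcal T]}\|\le\|\bar{\boldsymbol\Upsilon}-\boldsymbol\Delta^*\|. \tag{A4}
$$

*Conclusion.* Substituting (A1) into (A3) and rearranging gives $\|\boldsymbol\Upsilon-\boldsymbol\Delta^*\|\le\frac25\|\boldsymbol\Delta-\boldsymbol\Delta^*\|+3\nu$. The triangle inequality, (A4) and (A1) then yield

$$
\|\boldsymbol\Delta^+-\boldsymbol\Delta^*\|
\le\tfrac76\|\boldsymbol\Upsilon-\boldsymbol\Delta^*\|+\tfrac56\nu
\le\tfrac7{15}\|\boldsymbol\Delta-\boldsymbol\Delta^*\|+\tfrac{13}3\nu. \tag{A5}
$$

Among at most $4s_i$ nonnegative numbers, the largest $3s_i$ carry at least three quarters of the sum. Applying this in each block to the squared entries of $\nabla\mathcal L(\boldsymbol\Delta^*)_{[\mathcal U]}$, and recalling that $\mathcal S_{\boldsymbol\Delta^*}$ contains all coordinates of $\boldsymbol\Theta$, we obtain $\nu\le(2/\sqrt3)\,G/\epsilon$. This bound does not depend on $r$. Iterating (A5) proves the first line of (2), because

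$$
\frac{13}{3}\cdot\frac{2}{\sqrt3}\cdot\frac1{1-7/15}=\frac{65}{4\sqrt3}.
$$

The second line follows from $7/15<1/2$ and $65/(4\sqrt3)<9.4<6+2\sqrt3$. ∎

*Proof of Theorem 2.* The iterate $\boldsymbol\Delta^{(r)}$ vanishes on $\mathcal S\setminus\hat{\mathcal S}^{(r)}$, so $\|\boldsymbol\Delta^*_{[\mathcal S\setminus\hat{\mathcal S}^{(r)}]}\|\le\|\boldsymbol\Delta^{(r)}-\boldsymbol\Delta^*\|$. This proves (a).

Under the conditions of (b), the first bound in (2) is at most $(14/15)^r(1-\xi)m+\xi m<m$. Every nonzero entry of $\boldsymbol W^*$ has magnitude at least $m$, so (a) forces $\mathcal S\setminus\hat{\mathcal S}^{(r)}$ to be empty. If $\|\boldsymbol w_i^*\|_0=s_i$ for all $i$, the inclusion is an equality, because $\|\boldsymbol w_i^{(r)}\|_0\le s_i$. ∎

**Lemma A1.** *Let $F$ be twice continuously differentiable on a Euclidean space. Suppose that, at every point, the extreme eigenvalues of its Hessian satisfy $\lambda_{\min}\ge\epsilon>0$ and $\lambda_{\max}\le\frac75\lambda_{\min}$. Then, for any two points $\boldsymbol z$ and $\boldsymbol z^*$, there is an $\eta>0$ such that*

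$$
\|\boldsymbol z-\eta\nabla F(\boldsymbol z)-\boldsymbol z^*\|\le\frac16\|\boldsymbol z-\boldsymbol z^*\|+\frac5{6\epsilon}\|\nabla F(\boldsymbol z^*)\|.
$$

*Proof of Lemma A1.* Let $\boldsymbol Q$ and $\beta$ be the averages of the continuous functions $\nabla^2F$ and $\lambda_{\min}(\nabla^2F)$ along the segment from $\boldsymbol z^*$ to $\boldsymbol z$. Then

$$
\nabla F(\boldsymbol z)-\nabla F(\boldsymbol z^*)=\boldsymbol Q(\boldsymbol z-\boldsymbol z^*),
\qquad
\beta\boldsymbol I\preceq\boldsymbol Q\preceq\tfrac75\beta\boldsymbol I,
\qquad
\beta\ge\epsilon .
$$

Take $\eta=5/(6\beta)\le5/(6\epsilon)$. The symmetric matrix $\boldsymbol I-\eta\boldsymbol Q$ has its eigenvalues in $[-1/6,1/6]$, and the claim follows from

$$
\boldsymbol z-\eta\nabla F(\boldsymbol z)-\boldsymbol z^*=(\boldsymbol I-\eta\boldsymbol Q)(\boldsymbol z-\boldsymbol z^*)-\eta\nabla F(\boldsymbol z^*). \qquad ∎
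$$
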